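# Cutoffs for Universal Specifications of Parameterised Multi-Agent Systems with Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A cutoff reduces the verification of a system with arbitrarily many identical agents to the verification of one instance. Existing cutoff techniques for epistemic specifications assume memoryless agents, and rely on sufficient conditions once individual agents interact with an environment. We consider systems with a finite environment, handshakes, and synchronous actions that no agent can block. Specifications are written in indexed universal CTL with past operators and positive occurrences of knowledge and common knowledge. They are interpreted under asynchronous perfect recall and without fairness.

We show that a cutoff can be computed for every such system and specification. We also show that parameterised model checking is decidable, although with common knowledge the model checking of a single instance is not. The problem is $\mathbf F_{\varepsilon_0}$-complete. At knowledge depth $d\ge1$ it is $\mathbf F_{\Omega_{d+1}}$-complete, where $\Omega_{d+1}$ is a tower of $d+1$ omegas. Consequently, no algorithm computing these cutoffs can be proved to terminate in Peano arithmetic.

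**Keywords:** Epistemic Logic; Perfect Recall; Parameterised Model Checking

## 1 Introduction

Many multi-agent systems (MAS) are designed without a bound on the number of participants. Verifying such a design means checking an infinite family of models, often against specifications about what the agents know.

Kouvaros and Lomuscio [12] introduced cutoffs for this problem. For identical agents that act either alone or all together, they showed that a universal temporal-epistemic specification with $k$ indices can be checked on $k$ agents. Their agents cannot react to an environment, a limitation they singled out for future work. Their later papers [13, 14] add an environment and obtain cutoffs when a simulation test succeeds.

In these works an agent's knowledge depends only on its current local state. The question of what an agent can infer from everything it has seen calls for *perfect recall* [8]. Under perfect recall, model checking a single finite system is non-elementary, and with common knowledge it is undecidable [15, 16].

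In this paper we give a sound and complete cutoff technique that handles an environment, perfect recall and common knowledge together. We make three restrictions: agents cannot block synchronous actions, knowledge occurs only positively, and the future operators are those of universal CTL. Lifting the first or second, or passing to universal CTL$^*$, makes the problem undecidable. Within this setting we prove the following.

- A cutoff is computable from the system and the specification, and parameterised model checking is decidable. Without common knowledge, the smallest cutoff is computable.
- With common knowledge, model checking $n$ agents is undecidable for each fixed $n\ge2$. It is therefore easier to verify all instances than to verify one.
- Each nested knowledge operator adds one exponentiation to the ordinal index of the complexity. One operator gives $\mathbf F_{\omega^\omega}$, two give $\mathbf F_{\omega^{\omega^\omega}}$, and unbounded nesting gives $\mathbf F_{\varepsilon_0}$. The problem is complete for each class, already with two indices.

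Section 2 defines the systems and the logic and proves an invariance result. Section 3 establishes the cutoff, and Section 4 illustrates it. Section 5 proves the lower bounds and the undecidability results. Section 6 concludes and discusses related work.

## 2 Parameterised Interleaved Interpreted Systems with Perfect Recall

We first add an environment to the interleaved systems of [12]. We then define the specification language and show that violations persist when agents are added.

### 2.1 Template Agent and Environment

**Definition 2.1 (PIIS).** A *parameterised interleaved interpreted system* $\mathcal S$ consists of a finite template agent and a finite environment.

The template has local states $L$, an initial state $\iota$, disjoint sets $Act^H$ and $Act^S$ of *handshake* and *synchronous* actions, and a partial evolution function $t:L\times(Act^H\cup Act^S)\rightharpoonup L$. We require $t(l,s)$ to be defined for all $l\in L$ and $s\in Act^S$.

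The environment has states $L_E$, an initial state $e_0$, and rules of two kinds:

- handshake rules $(e,a_1\cdots a_r,e')$, of arity $r\ge0$, with $a_j\in Act^H$;
- synchronous rules $(e,s,e')$, with $s\in Act^S$.

For each $e$, the *silent* rule of arity $0$ from $e$ to $e$ is present.

The instance $\mathcal S(n)$ has global states $L_E\times L^n$ and initial state $(e_0,\iota,\dots,\iota)$. A *step* applies a rule and moves the environment from $e$ to $e'$. A handshake step names $r$ distinct agents, which perform $a_1,\dots,a_r$ while the others do nothing. In a synchronous step every agent performs $s$. A *run* is a finite sequence of steps executable from the initial state.

This covers asynchronous actions, agent–environment actions and rendezvous between agents. An agent observes the environment through the actions that the rules offer it.

**Definition 2.2 (Views).** For $1\le i\le n$, the view $v_i(\rho)$ is the sequence of actions that agent $i$ performs in the run $\rho$. The *public view* $v_0(\rho)$ is the sequence of synchronous actions in $\rho$. For runs of the same instance, $\rho\sim_i\pi$ means $v_i(\rho)=v_i(\pi)$.

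This is asynchronous perfect recall: an agent remembers all its actions and local states, but has no clock. Each view determines the public view, so ${\sim_i}\subseteq{\sim_0}$.

### 2.2 The Specification Language

#### 2.2.1 Syntax and semantics

**Definition 2.3 (Syntax).** Let $J$ be a set of $k\ge1$ indices. A *specification* has the form $\bigwedge_J\varphi$, where

$$\varphi::=p_i\mid q\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathsf S\,\varphi\mid\varphi\,\mathsf T\,\varphi\mid AX\varphi\mid A(\varphi\,\mathsf U\,\varphi)\mid A(\varphi\,\mathsf R\,\varphi)\mid K_i\varphi\mid K^o_i\varphi\mid C_G\varphi .$$

Here $p\subseteq L$, $q\subseteq L_E$ and $i\in J$. The group $G$ is either the group of all agents or a set of at least two indices. The *depth* of a formula is its maximal nesting of operators $K_i$ and $C_G$.

Atoms are closed under complement, and the past operators $\mathsf S$ (since) and $\mathsf T$ (trigger) are dual. Formulae built only from atoms, Boolean connectives and past operators can therefore be negated freely.

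**Definition 2.4 (Satisfaction).** Once the indices are replaced by agents, formulae are evaluated at runs $\rho$ of $\mathcal S(n)$.

- $p_i$ holds if agent $i$ is in a state of $p$ at the end of $\rho$. Likewise $q$ refers to the environment.
- $\varphi_1\mathsf S\varphi_2$ holds if some prefix of $\rho$ satisfies $\varphi_2$ and all longer prefixes satisfy $\varphi_1$. The formula $\varphi_1\mathsf T\varphi_2$ means $\neg(\neg\varphi_1\mathsf S\neg\varphi_2)$.
- $A$ ranges over the infinite continuations of $\rho$. Next, until and release are as usual.
- $K_i\varphi$ holds if $\varphi$ holds at every $\pi\sim_i\rho$.
- $K_i^o\varphi$, the memoryless knowledge of [12], holds if $\varphi$ holds at every run of $\mathcal S(n)$ that leaves $i$ in the same local state as $\rho$.
- $C_G\varphi$ holds if $\varphi$ holds at every run linked to $\rho$ by a chain of relations $\sim_i$ with $i\in G$.

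We write $\mathcal S(n)\models\bigwedge_J\varphi$ if the empty run satisfies $\varphi$ for every assignment of distinct agents to $J$.

#### 2.2.2 Symmetry and duality

Permutations of the agents are automorphisms of $\mathcal S(n)$. As in [12], it therefore suffices to assign the agents $1,\dots,k$ to the indices. We call these agents *named*.

Negating the resulting formula and pushing the negation inwards gives an *existential* formula. Its modalities are $\mathsf S$, $\mathsf T$, $EX$, $E\mathsf U$, $E\mathsf R$ and the duals $\bar K_i$, $\bar K_i^o$, $\bar C_G$. We say that it holds in an instance if it holds at the empty run.

By structural induction, inserting or deleting silent steps in a run does not change which formulae it satisfies. A run can always be continued silently, so $E(\chi_1\mathsf R\chi_2)$ is equivalent to $\chi_2$, and we eliminate $E\mathsf R$. In particular, our specifications express safety properties.

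#### 2.2.3 Invariance under the addition of agents

Let $\bar K_0\chi$ hold at $\rho$ if $\chi$ holds at some $\pi\sim_0\rho$. This operator counts towards depth. For an existential formula $\chi$, let $\chi^0$ be obtained by replacing each $\bar C_G$ with $\bar K_0$.

Synchronous actions cannot be blocked, so the steps of a run $\rho$ of $\mathcal S(n)$ also form a run $\rho^+$ of $\mathcal S(n+1)$. The new agent is a bystander: $v_{n+1}(\rho^+)=v_0(\rho)$.

**Lemma 2.5.** *Let $\chi$ be existential. If $\rho\models\chi$, then $\rho\models\chi^0$. If $\rho\models\chi^0$, then $\rho^+\models\chi$.*

*Proof.* The first claim holds because all operators are monotone and the equivalence $\sim_0$ contains every $\sim_i$.

The second claim is proved by induction on $\chi$. The map $\rho\mapsto\rho^+$ preserves atoms, extensions, views and local states, and it maps the prefixes of $\rho$ onto those of $\rho^+$. This settles every case except $\bar C_G\eta$.

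In that case some $\pi\sim_0\rho$ satisfies $\eta^0$, so $\pi^+\models\eta$. If $G$ is the group of all agents, then $\rho^+\sim_{n+1}\pi^+$ is the required chain. Otherwise take distinct $i,j\in G$ and let $\tau$ exchange agents $j$ and $n+1$. Then
$$\rho^+\sim_i\tau\rho^+\sim_j\tau\pi^+\sim_i\pi^+ .\qquad\square$$

Hence each of $\chi$ and $\chi^0$, once true in an instance, is true in all larger ones. Moreover, $\chi$ holds in some instance iff $\chi^0$ does.

## 3 Model Checking PIIS

The *parameterised model checking problem* (PMCP) asks, given $\mathcal S$ and a specification $\psi$ with $k$ indices, whether $\mathcal S(n)\models\psi$ for all $n\ge k$.

**Definition 3.1 (Cutoff).** A number $c\ge k$ is a *cutoff* for $\mathcal S$ and $\psi$ if $\mathcal S(c)\models\psi$ implies $\mathcal S(n)\models\psi$ for all $n\ge k$.

Lemma 2.5 shows that a cutoff exists, but gives no way of finding it. The difficulty is that a violation of $\psi$ may need a different indistinguishable run at each point of the actual run, and so on recursively. We describe these runs by finite trees and take them apart one step at a time.

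Throughout this section, $\xi$ is the existential negation of $\psi$, with $\bar K_0$ in place of each $\bar C_G$, and $d$ is its depth. Let $Cl$ be the least set that contains $\xi$, is closed under subformulae, and contains $EF(\{l\}_i\wedge\eta)$ whenever $\bar K^o_i\eta\in Cl$ and $l\in L$. A *past formula* is one whose main connective is $\mathsf S$ or $\mathsf T$. Let $r$ be the largest arity of a rule.

### 3.1 Certificates

**Definition 3.2 (Certificate).** A *certificate* is a finite tree $R=(g,M,\Theta,\mathcal K)$, where:

- $g\in L_E\times L^k$;
- $M$ is a finite multiset over $L$;
- $\Theta\subseteq Cl$ is a set of past formulae, called *obligations*;
- $\mathcal K$ is a finite multiset of *children* $(i,R_1)$, with $0\le i\le k$ and $R_1$ a certificate.

Its size is $|R|=1+|M|+\sum_{(i,R_1)\in\mathcal K}|R_1|$. A run $\rho$ *satisfies* $R$ if:

1. at the end of $\rho$, the environment and the named agents are in the states $g$, and the multiset of states of the other agents includes $M$;
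2. every obligation holds at $\rho$ with its last step removed, or, if $\rho$ is empty, every obligation is a $\mathsf T$-formula;
3. for each child $(i,R_1)$, some run $\pi\sim_i\rho$ satisfies $R_1$.

We use the following terminology.

*Entailment.* A certificate *entails* a formula, or another certificate, if every run satisfying the former, in any instance, satisfies the latter.

*Witnesses.* Choosing runs recursively in item 3 labels each node of $R$ by a run. We call this labelling a *witness*. Its *weight* is $(w_0,w_1,\dots)$, where $w_j$ is the total length of the runs at distance $j$ from the root. Weights are compared lexicographically, which is a well-order for trees of bounded height.

*Order.* We write $R\sqsubseteq R'$ if $R$ is obtained from $R'$ by deleting subtrees and elements of the multisets $M$. A witness for $R'$ then restricts to a witness for $R$ that is no heavier.

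*Merging.* Two certificates with the same $g$ can be *merged*: at the root, take the pointwise maximum of the multisets $M$, and keep all obligations and children of both. The result is equivalent to their conjunction, and its size is at most the sum of their sizes.

*Rank.* A certificate has *rank $j$ over $\chi$* if its root obligations are subformulae of $\chi$ of depth at most $j$, and its children have rank $j-1$ over $\chi$. Rank $0$ allows no children. A *$\chi$-certificate* is one of rank $\mathrm{depth}(\chi)$ over $\chi$, and it is *sound* if it entails $\chi$. If $\eta$ is a subformula of $\chi$, every $\eta$-certificate is a $\chi$-certificate.

Finally, $\chi$ is *$m$-certified* if every run satisfying $\chi$, in any instance, satisfies a sound $\chi$-certificate of size at most $m$.

A *copy* of a step $\sigma$ is a step that uses the same rule and differs at most in the choice of unnamed participants. It contributes the same action as $\sigma$, or likewise none, to each of the views $0,\dots,k$.

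**Lemma 3.3 (Regression).** *Suppose that every past subformula of $\chi$ is $m$-certified. Let $R$ have rank $j$ over $\chi$, and let $W$ be a witness for $R$ with root $\rho\sigma$, where $\sigma$ is a step. Then there is a certificate $R'$ of rank $j$ over $\chi$, with $|R'|\le(1+r+|Cl|m)|R|$, and a lighter witness $W'$ for $R'$ in the same instance, such that one of the following holds:*

*(a) $W'$ has root $\rho\sigma$, and $R'$ entails $R$;*

*(b) $W'$ has root $\rho$, and every run $\pi$ satisfying $R'$ extends by a copy $\sigma'$ of $\sigma$ to a run $\pi\sigma'$ satisfying $R$.*

*Proof.* We use induction on $j$. Let $R=(g,M,\Theta,\mathcal K)$. Call a child $(i,R_1)$ *involved* if $\sigma$ is visible in view $i$. The run of an involved child is non-empty, say $\rho_1\sigma_1$, so the induction hypothesis gives a certificate $R_1'$.

*Case 1: for some involved child the outcome is (a), or it is (b) with $\sigma_1$ invisible in view $i$.* Replace this one child by $(i,R'_1)$, together with its new witness. The view $v_i$ of its run is unchanged, so we obtain a lighter witness with root $\rho\sigma$. Every run satisfying $R_1'$ is $\sim_i$-related to a run satisfying $R_1$. Thus (a) holds.

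*Case 2: for every involved child the outcome is (b) with $\sigma_1$ visible in view $i$.* Since $\rho_1\sigma_1\sim_i\rho\sigma$, the steps $\sigma_1$ and $\sigma$ contribute the same action to view $i$, and $\rho_1\sim_i\rho$. We build $R'$ as follows.

1. Replace every involved child by $(i,R_1')$, and keep the other children.
2. Choose $|M|$ unnamed agents that realise $M$ at the end of $\rho\sigma$. If $\sigma$ is a handshake, add its unnamed participants. Replace $M$ by the multiset of the states of these agents at the end of $\rho$.
3. Replace $g$ by the states of the environment and the named agents at the end of $\rho$, and empty $\Theta$.
4. Each $\theta$ in the original $\Theta$ holds at $\rho$. For each one, merge in a sound $\theta$-certificate of size at most $m$ that $\rho$ satisfies.

The result has rank $j$ over $\chi$ and obeys the size bound. It is satisfied by $\rho$, and any witness with root $\rho$ is lighter than $W$.

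Now let $\pi$ satisfy $R'$. The agents chosen in step 2 can be matched with distinct unnamed agents in the same states at the end of $\pi$. This gives a copy $\sigma'$ of $\sigma$, which is enabled because the remaining agents cannot block it. We check the three items of Definition 3.2 for $\pi\sigma'$ and $R$.

Item 1 holds by the matching, and item 2 holds by step 4. For a child that is not involved, item 3 follows from $\pi\sigma'\sim_i\pi$. For an involved child, take $\pi_1\sim_i\pi$ satisfying $R_1'$, and extend it by a copy $\sigma_1'$ of $\sigma_1$ so as to satisfy $R_1$. Then $\pi_1\sigma_1'\sim_i\pi\sigma'$. Thus (b) holds. $\square$

Regression enlarges certificates. We now show that it is enough to find one size at which the growth can be undone.

**Definition 3.4 (Stability).** Let $m_0=2+r+|Cl|$. A number $m\ge m_0$ is *stable* if, for every $\chi\in Cl$ and every sound $\chi$-certificate $R'$ of size at most $m^3$, there is a sound $\chi$-certificate $R\sqsubseteq R'$ of size at most $m$.

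We call the passage from $R'$ to $R$ *shrinking*. For $m\ge m_0$, regression turns a certificate of size at most $m$ into one of size at most $m^3-m$.

**Lemma 3.5.** *Let $m$ be stable and let $\chi\in Cl$ have only $m$-certified past subformulae.*

*(i) If $\rho\sigma$ satisfies a sound $\chi$-certificate of size at most $m$, then $\rho$ satisfies a $\chi$-certificate of size at most $m^3-m$ that entails $EX\chi$.*

*(ii) If the empty run of some instance satisfies a sound $\chi$-certificate of size at most $m$, then $\chi$ holds in $\mathcal S(n)$ for all $n\ge k+m$.*

*Proof.* In each part, consider all sound $\chi$-certificates of size at most $m$ and all their witnesses with the given root. Choose a pair $R,W$ with $W$ as light as possible.

(i) Apply Lemma 3.3. Outcome (a), followed by shrinking, would contradict the choice of $W$. Outcome (b) gives the claim.

(ii) Suppose that some node carries a non-empty run. Choose such a node whose parent carries the empty run, and let $i$ label the edge between them. The last step of the node's run is invisible in view $i$. Apply Lemma 3.3 to the subtree at this node and substitute the result. As in Case 1 of that lemma, the new certificate entails $R$ and has a lighter witness with the empty root. Shrinking gives a contradiction.

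So all runs in $W$ are empty, and each multiset $M$ in $R$ consists of fewer than $m$ copies of $\iota$. Labelling all nodes with the empty run then gives a witness in every $\mathcal S(n)$ with $n\ge k+m$. $\square$

**Lemma 3.6.** *If $m$ is stable, then every $\chi\in Cl$ is $m$-certified.*

*Proof.* We use induction on the number of operators $\bar K^o$ in $\chi$, and then on its length. Let $\rho\models\chi$ in $\mathcal S(n)$. By stability it suffices to find a sound $\chi$-certificate of size at most $m^3$ that $\rho$ satisfies. At the root, $g$ is always read off the end of $\rho$.

- *Atoms and Boolean connectives.* For an atom, use a single node. For a disjunction, use a certificate of a true disjunct. For a conjunction, merge.
- *$\chi=\eta_1\mathsf S\eta_2$.* If $\rho\models\eta_2$, use a certificate of $\eta_2$. Otherwise add the obligation $\chi$ to the root of a certificate of $\eta_1$.
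- *$\chi=\eta_1\mathsf T\eta_2$.* Take a certificate of $\eta_2$. If $\rho\models\eta_1$, merge it with a certificate of $\eta_1$. Otherwise add the obligation $\chi$.
- *$\chi=\bar K_i\eta$, with $0\le i\le k$.* Take $\pi\sim_i\rho$ satisfying $\eta$, with certificate $R_1$. Use a root whose only child is $(i,R_1)$.
- *$\chi=EX\eta$.* Apply Lemma 3.5(i) to $\eta$.
- *$\chi=E(\eta_1\mathsf U\eta_2)$.* Use an inner induction on the number of steps needed to reach $\eta_2$. If none is needed, take a certificate of $\eta_2$. Otherwise $\rho\models\eta_1$, and some $\rho\sigma$ satisfies a sound $\chi$-certificate of size at most $m$. All past subformulae of $\chi$ are proper, so Lemma 3.5(i) applies to $\chi$. Merge its result with a certificate of $\eta_1$. The merged certificate entails $\eta_1\wedge EX\chi$, and hence $\chi$.
- *$\chi=\bar K_i^o\eta$.* Let $l$ be the last state of agent $i$ in $\rho$. Then $EF(\{l\}_i\wedge\eta)$ holds in $\mathcal S(n)$. By Lemma 2.5, the induction hypothesis and Lemma 3.5(ii), it holds in every instance with at least $\min(n,k+m)$ agents. Use a single node whose multiset records the states of $\min(n-k,m)$ unnamed agents. $\square$

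### 3.2 Bounding a Stable Number

We recall the fast-growing hierarchy from [18]. Put $\Omega_0=1$ and $\Omega_{j+1}=\omega^{\Omega_j}$. The fundamental sequences are
$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]},\qquad\varepsilon_0[x]=\Omega_{x+1}.$$
For a base function $f$, let $F_{f,0}=f$, let $F_{f,\alpha+1}(x)=F_{f,\alpha}^{x+1}(x)$, and let $F_{f,\lambda}(x)=F_{f,\lambda[x]}(x)$. We write $F_\alpha$ when the base is the successor function. From now on $f(x)=x^3+1$.

The class $\mathscr F_{<\alpha}$ contains the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha\circ p$ for some $p\in\mathscr F_{<\alpha}$. We use three known facts, where $\omega\le\alpha\le\varepsilon_0$.

- **(F1)** A problem solved by one evaluation of $F_{f,\alpha}$, with primitive recursive computation before and after it, is in $\mathbf F_\alpha$. No $\mathbf F_\alpha$-hard problem is decided by a function in $\mathscr F_{<\alpha}$ [18, Sections 4–5].
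- **(F2)** Halting is $\mathbf F_\alpha$-hard for deterministic Minsky machines $\mathcal M$ whose counter sum is promised to stay at most $F_\alpha(|\mathcal M|)$ [18, Section 2.3.2].
- **(F3)** Let $x\ge2$ and $\Omega_{h+1}>\alpha_0>\alpha_1>\cdots$. If all coefficients in the hereditary Cantor normal form of each $\alpha_t$ are at most $f^t(x)$, then the sequence has length at most $F_{f,\Omega_h}(x)$ [5, 17].

The next lemma bounds bad sequences of trees. Bounds at this level for fixed height are due to Balasubramanian and Schmidt [3]. We need a form that is uniform in the height, so we include a proof by the residual method of [19]. For rooted, unordered, labelled trees, $\sqsubseteq$ again denotes deletion of subtrees.

**Lemma 3.7.** *Let $R_0,\dots,R_{\ell-1}$ be trees of height at most $h\ge1$ over $q$ labels, and let $m\ge2$. Suppose that $R_t$ has at most $m^{3^{t+1}}$ nodes and that $R_s\not\sqsubseteq R_t$ whenever $s<t$. Then $\ell\le F_{f,\Omega_h}(x)$ and $\ell\le F_{f,\varepsilon_0}(x)$, where $x=(2q)^{h+1}m^{15h}$.*

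*Proof.* For $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_j}$ in normal form, let $V(\alpha)$ be the disjoint union of $P(\beta_1),\dots,P(\beta_j)$. Here $P(\beta)$ is the set of finite multisets over $V(\beta)$, ordered by injective domination. The size of a multiset is the sum of $1+\mathrm{size}(z)$ over its elements $z$. For the natural sum $\oplus$ we have $P(\beta\oplus\beta')\cong P(\beta)\times P(\beta')$, and sizes add.

Let $|\alpha|$ count the symbols $\omega$ in the hereditary normal form of $\alpha$, written without coefficients. Call a map $\phi$ a *reflection* if it does not increase size and $\phi(b)\le\phi(b')$ implies $b\le b'$.

*Claim.* If $\beta<\Omega_e$ and $a\in P(\beta)$ has size at most $n$, where $n\ge2$, then $\{b\in P(\beta):a\not\le b\}$ reflects into some $V(\delta)$ with $\delta<\omega^\beta$ and $|\delta|\le n^{5e}|\omega^\beta|$.

For $e=0$ the set is empty. Let $e>0$ and $a\not\le b$. Some $z\in a$ has only $l<n$ elements of $b$ above it, since otherwise $a$ could be matched into $b$ greedily. Let $z$ lie in the component $P(\gamma)$, and write $\beta=\beta^-\oplus\omega^\gamma$. Let $\delta_z<\omega^\gamma$ be given by induction.

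Split $b$ into the elements outside this component, the $l$ elements above $z$, and the rest. Reflect the rest into $V(\delta_z)$. This reflects all $b$ with the given pair $(z,l)$ into
$$P(\beta^-)\times P(\gamma)^l\times P(\delta_z)\cong P(\beta'),\qquad\beta'=\beta^-\oplus\underbrace{\gamma\oplus\dots\oplus\gamma}_{l}\oplus\delta_z .$$
The ordinals below $\omega^\gamma$ include $\gamma$ and are closed under $\oplus$, so $\beta'<\beta$. Also
$$|\omega^{\beta'}|\le(1+n+n^{5e-5})|\omega^\beta|\le n^{5e-2}|\omega^\beta|.$$
Let $\delta$ be the natural sum of the ordinals $\omega^{\beta'}$ over the at most $n^2$ pairs $(z,l)$. This proves the claim.

The trees in the statement belong to $V(\alpha_0)$, where $\alpha_0$ is obtained from $q$ by applying $\alpha\mapsto\omega^\alpha\cdot q$ exactly $h$ times. We have $\alpha_0<\Omega_{h+1}$ and $|\alpha_0|\le(2q)^{h+1}$.

Apply the claim to the first tree, leaving the other components unchanged. The remaining trees reflect into some $V(\alpha_1)$ with $\alpha_1<\alpha_0$, and their images again contain no increasing pair. Iterating gives $\alpha_0>\dots>\alpha_\ell$ with
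$$|\alpha_t|\le|\alpha_0|\prod_{s<t}m^{5h\cdot3^{s+1}}\le x^{3^t}\le f^t(x).$$
Now apply (F3) with $h$, and again with $x+1\ge h$ in place of $h$. $\square$

### 3.3 The Cutoff

We can now prove our main result.

**Theorem 3.8.** *For every PIIS and specification as in Definitions 2.1 and 2.3, a cutoff can be computed. The PMCP is decidable and belongs to $\mathbf F_{\varepsilon_0}$. For specifications of depth at most $d$ it belongs to $\mathbf F_{\Omega_{d+1}}$.*

*Proof.* Put $m_t=m_0^{3^t}$, and suppose that $m_0,\dots,m_{\ell-1}$ are all unstable. For each $t<\ell$, choose $\chi_t\in Cl$ and a sound $\chi_t$-certificate $R_t$ of size at most $m_{t+1}$ that cannot be shrunk to size $m_t$. If $s<t$, then $|R_s|\le m_t$. So we cannot have both $\chi_s=\chi_t$ and $R_s\sqsubseteq R_t$.

Regard $R_t$ as a labelled tree of height at most $d+1$. Each node is labelled by $g$, $\Theta$ and the index on its incoming edge, and the root also by $\chi_t$. The elements of $M$ become leaves. The number of labels is exponential in the input. By Lemma 3.7, $\ell\le B$, where $B$ may be taken to be $F_{f,\Omega_{d+1}}(x)$ or $F_{f,\varepsilon_0}(x)$, with $x$ elementary in the input. Hence some $m\le m_B$ is stable.

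Let $c=k+m_B$. By Lemmas 3.6 and 3.5(ii), $\xi$ holds in some instance iff it holds in $\mathcal S(c)$. By Lemma 2.5, the following are therefore equivalent:

- $\psi$ fails in some instance;
- $\xi$ holds in $\mathcal S(c)$;
- $\psi$ fails in $\mathcal S(c+1)$.

So $c+1$ is a cutoff.

It remains to check $\xi$ on $\mathcal S(c)$. The runs satisfying each subformula form an effectively regular language over the finite alphabet of steps. Given deterministic automata for the arguments, a past operator needs one extra bit of state. The operators $EX$, $E\mathsf U$ and $\bar K_i^o$ need a graph search. For $\bar K_i$, apply the morphism $v_i$ and then its inverse, intersect with the set of runs, and determinise. This takes primitive recursive time in $c$ and the input, so (F1) applies. $\square$

**Corollary 3.9.** *For specifications without common knowledge, the smallest cutoff is computable.*

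*Proof.* Check all instances up to a cutoff as above. Return the size of the first that fails, or $k$ if none fails. $\square$

## 4 Example: Robots at a Dock

Consider a dock with $b\ge1$ berths, which the environment counts as they fill. A robot is in state $out$ (initially), $in$ or $away$. While a berth is free, a handshake can move a robot from $out$ to $in$, where it stays. Once the dock is $full$, a handshake can move a robot from $out$ to $away$, and the robot may later return to $out$ by itself. A full dock may also sound a siren, which is a synchronous action.

A robot that has been turned away knows from then on that the dock is full:
$$\textstyle\bigwedge_{\{i\}}AG\big((\top\,\mathsf S\,away_i)\to K_i\,full\big).$$
This holds in all instances. With $K_i^o$ in place of $K_i$ it fails for $n\ge b+1$, because a robot that returns to $out$ forgets the refusal.

Knowledge also depends on the population. Consider
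$$\textstyle\bigwedge_{\{i,j\}}AG(away_i\to K_i\,in_j).$$
This holds vacuously for $n\le b$. It holds for $n=b+1$, since a refused robot can infer that all the others have docked. It fails for $n\ge b+2$. Its smallest cutoff is thus $b+2$, although it has only two indices.

Finally, a refusal never makes $full$ common knowledge among all robots unless the siren has sounded. After the siren, $full$ is common knowledge in every instance. This agrees with Lemma 2.5, which ties common knowledge to the public view.

## 5 Complexity

We now show that the bounds of Theorem 3.8 are optimal. The idea is that an indistinguishable run can read an agent's history again and check that an earlier number is at least a later one. Nesting such checks allows us to compare ordinals.

### 5.1 Nested Prefix Tests

A *counter net* is a nondeterministic finite automaton with counters that start at zero and must stay non-negative. Each transition reads a letter and adds an integer vector to the counters. Acceptance is by final state.

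For a language $Y$, let $\Box Y$ be the set of words all of whose non-empty prefixes are in $Y$. Let $\mathcal L_0$ be the class of counter net languages. Let $\mathcal L_{j+1}$ consist of the languages
$$\mu(N\cap\Box Y),\qquad N\in\mathcal L_0,\quad Y\in\mathcal L_j,$$
where $\mu$ is a letter-to-letter morphism.

**Lemma 5.1.** *We have $\mathcal L_j\subseteq\mathcal L_{j+1}$. Each $\mathcal L_j$ is effectively closed under union, intersection, and images and preimages under letter-to-letter morphisms.*

*Proof.* The inclusions follow by induction from $N=N\cap\Box\Sigma^*$. The closure properties are standard for $\mathcal L_0$. For the inductive step, let $X_i=\mu_i(N_i\cap\Box Y_i)$ for $i=1,2$.

For an image, compose the morphisms. For a union, make the two inner alphabets disjoint and use $N_1\cup N_2$ and $Y_1\cup Y_2$. For an intersection, pull the four inner languages back to the alphabet $\{(a,b):\mu_1(a)=\mu_2(b)\}$, and note that $\Box$ commutes with preimages and intersections. For the preimage under $\nu$, likewise use $\{(a,b):\mu_1(a)=\nu(b)\}$. $\square$

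**Lemma 5.2.** *Let $d\ge1$ and let $X\in\mathcal L_d$ consist of non-empty words. One can construct a PIIS and a specification of depth $d$ with two indices that holds in all instances iff $X=\emptyset$. For $d=1$, one index suffices and no past operator is needed.*

*Proof.* Write $X=Y_d$, with $Y_j=\mu_j(N_j\cap\Box Y_{j-1})$ for $j\ge1$ and $Y_0=N_0$. Let $\mu_0$ be the identity. Let $\hat\jmath\in\{1,2\}$ have the parity of $j$.

The environment first chooses a *mode* $j\in\{0,\dots,d\}$. It then appoints two *listeners* by moving one fresh agent to a state $\ell_1$ and another to a state $\ell_2$. The two appointing actions do not depend on the mode. To *tell* a letter $a$ to $\ell_i$, the environment performs a handshake with a self-loop action $(i,a)$ that is available only at $\ell_i$.

In mode $j$ the environment simulates the net $N_j$. The value of a counter is the number of agents in a state reserved for it. For a transition reading $a$, the environment moves agents one at a time between these states and $\iota$. It then tells $a$ to $\ell_{\hat\jmath}$ and $\mu_j(a)$ to the other listener. The atom $rest_j$ holds exactly when such a transition has been completed and the next has not begun. The atom $acc_j$ holds when, in addition, the net is in a final state. Define
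$$\theta_0=acc_0,\qquad\chi_j=\neg rest_j\vee\bar K_{\hat\jmath}\,\theta_{j-1},\qquad\theta_j=acc_j\wedge\{\ell_{\hat\jmath}\}_{\hat\jmath}\wedge(\bot\,\mathsf T\,\chi_j).$$
The last conjunct says that $\chi_j$ holds at every prefix. The *output* of a run in mode $j$ is the word told to the listener other than $\ell_{\hat\jmath}$.

We first show by induction that a run satisfying $\theta_j$ has its output in $Y_j$. This is clear for $j=0$. For $j\ge1$, let $w\in N_j$ be the word read, and let $w'$ be a non-empty prefix of $w$. At some point $rest_j$ holds and agent $\hat\jmath$, as listener $\ell_{\hat\jmath}$, has heard exactly $w'$. So some run satisfying $\theta_{j-1}$ gives this agent the same view. That run is in mode $j-1$, so its output is $w'$, and $w'\in Y_{j-1}$. Hence $\mu_j(w)\in Y_j$.

Conversely, in all large enough instances, each non-empty word of $Y_j$ is the output of a run satisfying $\theta_j$ in which agents $1,2$ are the listeners $\ell_1,\ell_2$. To see this, simulate an accepting computation on a preimage $w\in N_j\cap\Box Y_{j-1}$, and apply the induction hypothesis to the finitely many non-empty prefixes of $w$.

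Thus $X\ne\emptyset$ iff $EF\theta_d$ holds in some instance, and we take the dual specification. For $d=1$ we can replace $EF\theta_1$ by $E(\chi_1\,\mathsf U\,(\chi_1\wedge acc_1\wedge\{\ell_1\}_1))$. $\square$

### 5.2 Comparing Ordinals

Fix $\kappa\ge1$. A *term of level $0$* is a vector $(w_1,\dots,w_\kappa)\in\mathbb N^\kappa$. A *term of level $j+1$* is a finite sequence $(w_1,\dots,w_m)$ of terms of level $j$, its *children*.

Terms of level $0$ are *normal*, and denote the ordinals $\sum_i\omega^{\kappa-i}w_i$. A term of level $j+1$ is normal if its children are normal and non-increasing, and it then denotes $\omega^{w_1}+\dots+\omega^{w_m}$. On normal terms the ordinal order is lexicographic, with proper prefixes being smaller. The *norm* $\|w\|$ is the largest coordinate at level $0$, and $\max(m,\|w_1\|,\dots,\|w_m\|)$ at higher levels.

Besides $\ge$ and $>$ we need a relation $u\rhd_x w$, which guarantees that no term of norm at most $x$ lies strictly above $u$ and strictly below $w$. It requires $w\neq0$ and is defined on normal terms as follows.

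- At level $0$, let $w_s$ be the last non-zero coordinate of $w$. Then $u\rhd_xw$ iff $u$ is componentwise at least $(w_1,\dots,w_{s-1},w_s-1,x,\dots,x)$.
- At level $j+1$, let $w=(w_1,\dots,w_m)$. Then $u\rhd_xw$ iff $u_s$ exists and $u_s\ge w_s$ for all $s<m$, and moreover either $w_m=0$ or $u_p\rhd_xw_m$ for some $p\ge x$.

**Lemma 5.3.** *For normal terms of a common level:*

*(i) if $u\rhd_xw$, $\beta<w$ and $\|\beta\|\le x$, then $\beta\le u$;*

*(ii) if $w\ne0$ and $\|w\|\le x$, then $u\rhd_xw$ for some $u<w$ with $\|u\|\le x$.*

*Proof.* At level $0$, both parts follow from the vector in the definition. At level $j+1$, put $w^-=(w_1,\dots,w_{m-1})$.

(i) We have $u\ge w^-$, so assume $w^-<\beta<w$. Then $\beta$ properly extends $w^-$ and $\beta_m<w_m$. So $w_m\ne0$, and by induction $\beta_m\le u_p$ for some $p\ge x$. For each position $s\ge m$ of $\beta$ we have $s\le x\le p$, and hence $\beta_s\le\beta_m\le u_p\le u_s$. For $s<m$ we have $\beta_s=w_s\le u_s$. Thus $\beta\le u$.

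(ii) If $w_m=0$, take $u=w^-$. Otherwise obtain $u'<w_m$ by induction, and pad $w^-$ to length $x$ with copies of $u'$. $\square$

We write numbers in unary between delimiters. We write terms with a separate pair of brackets for each level, so well-formed terms of a given level form a regular language. Factors of a word can be *marked* on extra tracks.

A *$j$-test* is membership of a marked word in a language of $\mathcal L_j$. By Lemma 5.1, $j$-tests are closed under conjunction, disjunction, and guessing further marks subject to regular conditions. Regular properties are $0$-tests. So is any inequality $an_1+b\ge cn_2$ with constants $a,c\ge0$ and $b$, where $n_1$ counts certain letters in one marked factor and $n_2$ counts certain letters in a *later* one.

Consider arbitrary words in which a normal term $u$, a number $x$ (if needed) and a normal term $w$ are marked, disjointly and in this order. A relation between them is *$j$-testable* if one $j$-test decides it on all such words. It is *prefix $j$-testable* if, for one $j$-test, it holds exactly when all prefixes ending inside $w$ pass that test. A prefix $j$-testable relation is $(j+1)$-testable: let all other prefixes pass, and apply $\Box$.

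**Lemma 5.4.** *The relations $u\ge w$, $u>w$ and $u\rhd_xw$ are $0$-testable at level $0$, and prefix $j$-testable at level $j+1$.*

*Proof.* At level $0$ they are positive Boolean combinations of regular properties and inequalities of the permitted form.

At level $j+1$, let $u=(u_1,\dots,u_l)$ and $w=(w_1,\dots,w_m)$. By induction, the three relations between children are $j$-testable. Put
$$D(s):\ \exists p\ge s\ \ u_p\ge w_s,\qquad\qquad D^>(s):\ \exists p\ge s\ \ u_p>w_s .$$
Each is a $j$-test on any prefix containing the marked child $w_s$: guess $u_p$, check $p\ge s$ by counting children, and compare $u_p$ with $w_s$. Since $u$ is non-increasing, $D(s)$ says precisely that $u_s$ exists and $u_s\ge w_s$, and similarly for $D^>(s)$. Therefore
$$u\ge w\iff\forall s\le m\ \big(D(s)\vee\exists s'<s\ D^>(s')\big),$$
$$u>w\iff u\ge w\ \wedge\ \big(l>m\vee\exists s\ D^>(s)\big).$$
For $u\ge w$, test the condition for $s$ at the closing bracket of $w_s$. For $u>w$, also test the last conjunct at the closing bracket of $w$.

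For $u\rhd_xw$, test $D(s)$ at the opening bracket of $w_{s+1}$. At the closing bracket of $w$, test that $m\ge1$ and that either $w_m=0$ or $u_p\rhd_xw_m$ for some $p\ge x$. The inequality $p\ge x$ is permitted because $u$ precedes $x$. $\square$

### 5.3 The Lower Bound

We follow the scheme used for lossy and priority channel systems [6, 9]. We compute a large budget, run a machine within it, and then reverse the first computation to check that nothing was lost.

**Theorem 5.5.** *For every $d\ge1$, the PMCP for specifications of depth at most $d$ is $\mathbf F_{\Omega_{d+1}}$-complete. For unbounded depth it is $\mathbf F_{\varepsilon_0}$-complete. Hardness holds without synchronous actions or common knowledge, with handshakes of arity at most one, and with two indices. For $d=1$ it holds with one index and no past operators.*

*Proof.* Membership is Theorem 3.8. For hardness, let $\mathcal M$ be a machine as in (F2) for $\Omega_{d+1}$, with counters $z_1,\dots,z_c$. Put $y_0=|\mathcal M|$ and $\kappa=x_0=y_0+2$. Let $\alpha_0$ be the level-$d$ term consisting of $d$ nested singleton sequences around the vector $(1,0,\dots,0)$. It has norm $1$ and denotes $\omega^{\Omega_{d+1}[y_0]}$.

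*A potential.* For normal terms of level $d$, define by well-founded recursion
$$\Phi(x,\alpha)=\max\big(\{x\}\cup\{\Phi(2x,\beta):\beta<\alpha,\ \|\beta\|\le x\}\big).$$
The maximum is over a finite set. The function $\Phi$ is clearly monotone in $\alpha$, and it is monotone in $x$ by induction on $\alpha$. A pair $(x,\alpha),(x',\alpha')$ is called

- a *forward move* if $\alpha>\alpha'$, $x\ge\|\alpha'\|$ and $2x\ge x'$;
- a *backward move* if $x\ge2x'$ and $\alpha\rhd_{x'}\alpha'$.

Neither kind of move increases $\Phi$. For forward moves this follows from the definition and monotonicity. For backward moves, each $\beta<\alpha'$ with $\|\beta\|\le x'$ is at most $\alpha$ by Lemma 5.3(i), so $\Phi(2x',\beta)\le\Phi(x,\alpha)$. Also $x'\le x\le\Phi(x,\alpha)$.

Let $Z=\Phi(x_0,\alpha_0)$. Start from $(x_0,\alpha_0)$ and apply Lemma 5.3(ii) repeatedly, doubling $x$ each time. This reaches the term $0$ by forward moves whose reversals are backward moves. The potential is therefore constant along this sequence, which must end at $(Z,0)$.

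*The size of $Z$.* The Hardy computation rewrites $(y,\alpha+1)$ to $(y+1,\alpha)$ and $(y,\lambda)$ to $(y,\lambda[y])$. It is standard that it leads from $(y,\omega^\gamma)$ to $(F_\gamma(y),0)$ [21]. So from $(y_0,\alpha_0)$ it reaches $(F_{\Omega_{d+1}}(y_0),0)$.

Each rewriting lowers the term and raises its norm by at most $y+1$. Accompany the computation by a number $x$ that starts at $x_0$ and doubles at each rewriting. The invariant $\|\alpha\|+y+1\le x$ is preserved, because the new norm is at most $x$ and the new value of $y+1$ is at most $y+2\le x$. The pairs $(x,\alpha)$ thus make forward moves, and $Z\ge F_{\Omega_{d+1}}(y_0)$.

*The language.* A *machine block* lists a control state and numbers $z_0,z_1,\dots,z_c$, where $z_0$ is a reserve. An increment takes a unit from $z_0$ and a decrement returns one, so instructions preserve the sum.

Let $X$ consist of the words made of three non-empty phases: forward blocks $x\,\alpha$, machine blocks, and backward blocks $x\,\alpha$. Delimiters identify the phases. We impose these conditions.

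1. The first and last blocks are $x_0\,\alpha_0$, and all terms are normal of level $d$.
2. Consecutive forward blocks make a forward move.
3. The first machine block has the initial control state and $z_1=\dots=z_c=0$. Its reserve is at most the preceding $x$.
4. In each machine block but the last, the current instruction is executable. The next block has the resulting control state, and each of its numbers is at most the resulting value.
5. The last machine block is halting. The next block has $\alpha=0$ and $x\le z_0+\dots+z_c$.
6. Consecutive backward blocks make a backward move.

We check that $X\in\mathcal L_d$. The format, the control states and the zero tests are regular. Every numerical inequality between blocks bounds a later quantity by an earlier one, and is a $0$-test at the end of the later quantity. This includes $x\ge\|\alpha'\|$, which is tested at each closing bracket of $\alpha'$.

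For normality, test at the end of each subterm that its immediately preceding sibling, if there is one, is at least as large. Siblings have level at most $d-1$, so this is a $(d-1)$-test. By induction on the level, all these tests succeed iff all terms are normal. The relations $>$ and $\rhd$ between consecutive terms are then prefix $(d-1)$-testable by Lemma 5.4. In every prefix, the factors to be marked are determined by regular conditions. Hence $X=N\cap\Box Y$ with $N$ regular and $Y\in\mathcal L_{d-1}$.

*Correctness.* If $\mathcal M$ halts, write the sequence from $(x_0,\alpha_0)$ to $(Z,0)$, then the computation of $\mathcal M$ with initial reserve $Z$, and then the first sequence reversed. This word is in $X$.

Conversely, take a word of $X$, and give each machine block the potential $z_0+\dots+z_c$. The potential never increases, and it equals $Z$ at both ends. It is therefore constant. So all inequalities in condition 4 are equalities, and the machine blocks form a halting computation.

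Lemma 5.2 completes the reduction, as the classes are closed under complement. The construction is primitive recursive, uniformly in $d$. Since $F_{\varepsilon_0}(y_0)=F_{\Omega_{y_0+1}}(y_0)$, taking $d=y_0$ gives $\mathbf F_{\varepsilon_0}$-hardness. $\square$

**Corollary 5.6.** *At depth $d\ge1$, smallest cutoffs are not bounded by any function in $\mathscr F_{<\Omega_{d+1}}$ of the input size. No algorithm that returns a cutoff for every PIIS and every two-index specification can be proved in Peano arithmetic to halt on all inputs.*

*Proof.* Given a bound on the cutoff, the PMCP without common knowledge is solved by a primitive recursive check of one instance. The first claim follows from Theorem 5.5 and (F1). The second follows in the same way, since the provably total functions of Peano arithmetic are those in $\mathscr F_{<\varepsilon_0}$ [21]. $\square$

### 5.4 Limits of the Technique

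The algorithm of Theorem 3.8 never evaluates common knowledge on an instance. This is unavoidable, as an adaptation of van der Meyden's undecidability result [15] shows.

**Proposition 5.7.** *For each fixed $n\ge2$, it is undecidable whether $\mathcal S(n)\models AG(p\to Cq)$, where $C$ is common knowledge among all agents. For such specifications the smallest cutoff is not computable.*

*Proof.* Take a deterministic Turing machine. The environment appoints one first listener and $n-1$ second listeners. It tells a configuration $u$ to the first and a configuration $v$ to all the others, where $v$ is $u$ or its successor. A finite environment can generate these pairs. It then performs a synchronous action $done$ and stops. Let $p$ say that the run is done and $u$ is initial. Let $\neg q$ say that it is done and $u$ is halting.

In $\mathcal S(n)$, a finished run is indistinguishable only from finished runs with the same $u$ or the same $v$. Conversely, with the roles fixed, either equality makes two finished runs indistinguishable to some agent. So the specification fails iff the initial configuration is connected to a halting one in the undirected configuration graph. By determinism, this happens iff the machine halts.

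The specification holds in smaller instances, where no run finishes. It fails in $\mathcal S(n+1)$ by Lemma 2.5. The smallest cutoff is thus $n$ if the machine halts, and $n+1$ otherwise. $\square$

**Proposition 5.8.** *The PMCP becomes undecidable if (i) agents may block synchronous actions, or (ii) knowledge may be negated, or (iii) universal CTL$^*$ path formulae are allowed.*

*Proof.* (i) Represent counters by numbers of agents, as in Lemma 5.2. A synchronous action that is disabled in the state of a counter is a zero test. The environment can then simulate any Minsky machine.

(ii) Language inclusion is undecidable for counter nets [11]. Given $N_1$ and $N_2$, let mode $j$ simulate $N_j$ and tell the letters to a single listener in state $\ell$. Let $b$ bound the total increment of a transition of $N_2$. In mode $1$, also retire $b$ fresh agents for each letter. This ensures that the instance is large enough to simulate any computation of $N_2$ on the same word. Then
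$$\textstyle\bigwedge_{\{i\}}AG\big(acc_1\wedge\{\ell\}_i\to\neg K_i\neg acc_2\big)$$
holds in all instances iff $N_2$ accepts every non-empty word that $N_1$ accepts.

(iii) We use the restart argument of [7]. For an arbitrary deterministic Minsky machine, consider infinite words of machine blocks obeying condition 4 of Theorem 5.5. The first block is initial, with an arbitrary reserve. Each halting block is followed by an initial block whose reserve is at most the preceding sum.

These conditions are regular or are $0$-tests on prefixes. Use the system of Lemma 5.2 with $d=1$, and let an atom $q$ flip at each restart in mode $1$. Consider
$$E\big(G\chi_1\wedge F\{\ell_1\}_1\wedge GFq\wedge GF\neg q\big).$$
If this holds in some instance, the sums are eventually constant, so some complete pass is exact and the machine halts. If the machine halts, repeat its exact computation for ever. Each test counts within two consecutive blocks, so one instance is large enough for all of them. $\square$

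## 6 Conclusions and Related Work

We have shown that identical agents with an environment and non-blocking synchronous actions can be verified, for all population sizes, against universal CTL specifications of their perfect-recall knowledge and common knowledge. We have also determined the complexity at every positive knowledge depth. The lower bounds show that any method with small cutoffs must restrict the systems or the specifications further.

**Related Work.** The closest work is that of Kouvaros and Lomuscio [12, 13, 14]. They treat memoryless knowledge and seek cutoffs that serve all formulae with a given number of indices. With agent–environment actions such cutoffs need not exist [14]. Ours depend on the formula and always exist. The setting of [12] permits blocking and CTL$^*$, so it is not a special case of ours. By Proposition 5.8, neither feature can be added to our setting. Stan and Lin [22] verify public announcement logic on regular families of Kripke structures, where iterated announcements lead to undecidability.

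Perfect recall in a fixed finite system is studied in [4, 15, 16]. Our certificates resemble the knowledge trees of [15], and alternating two observers is the usual source of non-elementary lower bounds there. The link between common knowledge and simultaneous events is due to Halpern and Moses [10].

Without knowledge, our systems are essentially broadcast protocols. Their safety problem is decidable [7] by backward reasoning over well-quasi-orders [1], and is $\mathbf F_\omega$-complete [20]. Section 3 extends this reasoning to nested families of runs. Bad sequences of finite sets of vectors are studied in [2]. Complete problems are known for $\mathbf F_{\varepsilon_0}$ [9] and for each $\mathbf F_{\Omega_d}$ [3], and the reduction in [3] also compares ordinals recursively. Those models have priority channels or nested counters built in. Our systems have only ordinary counters, and all nesting comes from what the agents know.

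**Future Work.** Our lower bounds for $d\ge2$ use a past operator. We leave open the exact complexity of the future-only fragment with nested knowledge. Distributed knowledge and other network topologies also remain to be studied.
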